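# What a Mini-Batch Gradient Is Worth: Sharp Bayes Risk for Streaming Gaussian Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Streaming algorithms replace each incoming batch of data by its average gradient, and asymptotic efficiency results suggest that this costs nothing. We determine what it costs in linear regression with Gaussian covariates of known covariance, Gaussian noise, and a Gaussian prior with bounded signal-to-noise ratio. Consider all algorithms that learn from the loss and gradient of each batch, with unlimited memory and computation. For every sequence of batch sizes and at every time, their smallest Bayes risk is given by a scalar recursion, up to a relative error $O(r^{-1/4})$, where $r$ is the effective rank of the prior. The recursion says that each gradient preserves the full value of one observation, while the rest of the batch keeps only the value it had when it was read. The lower bound also allows any other loss function, and an explicit algorithm attains it without knowing the future batch sizes. For isotropic problems in high dimension, we deduce the optimal learning curve at each batch size, the optimal trade-off between observations and gradient evaluations, and the optimality of a tuned stochastic gradient method when the batches grow polynomially.

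*Keywords:* stochastic approximation, streaming data, mini-batches, information-theoretic lower bounds, high-dimensional regression

## 1. Introduction

When data arrive quickly, they are usually processed in batches. A stochastic approximation algorithm (Robbins and Monro, 1951) computes one gradient from the $n_t$ observations of batch $t$ and then discards them. Godichon-Baggioni et al. (2023), building on Bach and Moulines (2011), analysed this scheme for batch sizes $n_t\approx C_\rho t^\rho$ with $\rho\in(-1,1)$. They proved that iterate averaging (Ruppert, 1988; Polyak and Juditsky, 1992) attains the Cramér–Rao bound to leading order for all these streams, and they examined how the pattern of batches affects the remaining terms.

The Cramér–Rao bound, however, concerns a statistician who holds the raw data, and it does not depend on the batches. It cannot say whether the remaining terms are due to the algorithm or to the gradients themselves. This matters when the sample size is comparable to the dimension, because those terms are then as large as the leading one. We therefore ask: *for a given stream, what is the smallest risk that any algorithm can reach from its mini-batch gradients?*

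We answer this for Gaussian linear regression, the model used in the experiments of Godichon-Baggioni et al. (2023). Take standard Gaussian covariates, noise variance $\sigma^2$ and a prior $\mathcal N(0,\Gamma)$ with $\operatorname{Tr}\Gamma/\sigma^2$ bounded. Up to a relative error that vanishes as the effective rank of $\Gamma$ grows, the optimal Bayes risk after $t$ batches is the solution $m_t$ of

$$
m_t=\operatorname{Tr}\Bigg(\Gamma^{-1}+\Big[\frac{t}{\sigma^2+m_t}+\sum_{s=1}^t\frac{n_s-1}{\sigma^2+m_{s-1}}\Big]I\Bigg)^{-1}. \tag{1}
$$

The error is uniform over all streams and all times. One observation per batch is valued at the *current* risk $m_t$, and the other $n_s-1$ at the risk $m_{s-1}$ that held when they were read.

Most analyses of mini-batching concern particular algorithms (Dekel et al., 2012; Jain et al., 2018; Chen et al., 2026). Finite-sample oracle lower bounds apply to all algorithms but hold up to constant factors (Agarwal et al., 2012; Woodworth and Srebro, 2021; Jiang and Pananjady, 2026). Two lines of work with exact constants are closest to ours. Celentano et al. (2020) and Montanari and Wu (2022) find the optimal error of first-order methods that run for a fixed number of iterations as the dimension grows. Manoel et al. (2017), following Opper (1998), analyse streaming procedures that pass only posterior marginals from one batch to the next.

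The sum in (1) has the form of the state evolution of Manoel et al. (2017). The term $t/(\sigma^2+m_t)$ is the familiar fixed point of ridge regression (Dobriban and Wager, 2018; Cheng and Montanari, 2024). To our knowledge, their combination is new, as is its optimality among all algorithms for any number of gradient evaluations.

Memory lower bounds for regression (Sharan et al., 2019; OpenAI, 2026) restrict what a learner stores, whereas our learner stores everything it sees. Liu and Ihler (2014) study the information lost by another summary, the local maximum likelihood estimate. Some restriction on the model is needed for a result like ours, since precise mini-batch gradients of a specially designed model can simulate access to the raw data (Abbe et al., 2021).

Section 2 gives the lower bounds and Section 3 the matching algorithm. Section 4 solves the recursion for several streams. Proofs are in Section 6 and Appendix A.

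### 1.1. Gaussian Linear Regression

Batch $t$ consists of a matrix $X_t\in\mathbb R^{n_t\times d}$ and labels $y_t=X_t\theta^*+\sigma\varepsilon_t$, where $\sigma>0$. Its loss is

$$
l_t(\theta)=\frac1{2n_t}\|y_t-X_t\theta\|^2 .
$$

The batch sizes $n_t\ge1$ are arbitrary and deterministic, and $N_t=\sum_{s\le t}n_s$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm.

**Assumption A1.** The entries of all $X_t$ and $\varepsilon_t$ are independent standard Gaussian variables. The parameter $\theta^*\sim\mathcal N(0,\Gamma)$ is independent of them. The matrix $\Gamma\succ0$ and the noise level $\sigma$ are known.

**Assumption A2.** The signal strength $m_0=\operatorname{Tr}\Gamma$ satisfies $m_0\le S\sigma^2$ for some $S\ge1$.

The *risk* of an estimate $\hat\theta$ is $\mathbb E\|\hat\theta-\theta^*\|^2$, and the *effective rank* is $r=\operatorname{Tr}\Gamma/\|\Gamma\|$. Gaussian covariates with a known covariance $H\succ0$ reduce to this setting by whitening. A prior covariance $\Gamma_0$ then becomes $\Gamma=H^{1/2}\Gamma_0H^{1/2}$, and the risk is twice the excess prediction loss.

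### 1.2. Problem Formulation

A *first-order learner* chooses a point $q_t$ before batch $t$ arrives, and then observes $l_t(q_t)$ and $\nabla l_t(q_t)$. Its queries and its estimates $\hat\theta_t$ are arbitrary measurable functions of what it has observed and of an independent random seed. One example is the stochastic streaming gradient (SSG),

$$
\theta_t=\theta_{t-1}-\gamma_t\nabla l_t(\theta_{t-1}),\qquad\theta_0=0 . \tag{2}
$$

Its averaged version (ASSG), momentum methods, Adam and quasi-Newton methods built from these gradients are others.

Our main lower bound covers a larger class. Fix an integer $p\ge1$ and deterministic integers $1\le k_t\le n_t$. On batch $t$, a *general learner* proceeds in two steps.

1. *Forward passes.* Using its past, it chooses a subspace $V_t\subset\mathbb R^d$ of dimension at most $p$. It observes the labels $y_t$ and the predictions $X_tq$ for all $q\in V_t$.
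2. *Backward passes.* Using everything seen so far, it chooses $W_t\in\mathbb R^{n_t\times k_t}$ and observes $W_t^\top X_t$.

With $p=k_t=1$, such a learner can obtain the gradient of any differentiable loss of the labels and predictions. With $p=k_t=2$, it can also obtain a second gradient or a Hessian–vector product, provided the points and the direction are fixed before the batch arrives.

Put $K_t=\sum_{s\le t}k_s$ and $\nu_t=n_t-k_t$. Define $m_t>0$ recursively by

$$
m_t=\operatorname{Tr}\Big(\Gamma^{-1}+\Big[\frac{K_t}{\sigma^2+m_t}+\lambda_t\Big]I\Big)^{-1},
\qquad
\lambda_t=\sum_{s=1}^t\frac{\nu_s}{\sigma^2+m_{s-1}} . \tag{3}
$$

By Proposition A.1, the solution is unique and non-increasing in $t$. For $k_t\equiv1$ this is (1). For $k_t=n_t$ it is the ridge equation for the raw data.

## 2. Lower Bounds for All Learners

The analysis rests on an exact likelihood. Let $\Pi_t$ be the orthogonal projector onto $V_t$, and write $\Pi^\perp=I-\Pi$ for any projector $\Pi$. We may assume that $W_t$ has orthonormal columns, because enlarging their span only gives the learner more information. Let $O_t\in\mathbb R^{n_t\times\nu_t}$ complete $W_t$ to an orthogonal matrix, and set $Z_t=W_t^\top X_t$.

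**Lemma 1.** *Under Assumption A1, the following hold conditionally on the past.*

*(a) The likelihood of what a general learner observes on batch $t$ is proportional, as a function of $\theta$, to*

$$
\exp\Big(-\frac{\|W_t^\top y_t-Z_t\theta\|^2}{2\sigma^2}\Big)\,v^{-\nu_t/2}\exp\Big(-\frac{\|O_t^\top(y_t-X_t\Pi_t\theta)\|^2}{2v}\Big),
\qquad v=\sigma^2+\|\Pi_t^\perp\theta\|^2. \tag{4}
$$

*(b) Cut the batch into $k_t$ non-empty pieces, and suppose that only the residual vector $y_t-X_tq$ and the gradient of each piece at $q$ are observed. For piece $i$, of size $n$ and average loss $l$, set*

$$
a_i=\sqrt{2n\,l(q)},\qquad z_i=-n\nabla l(q)/a_i .
$$

*The likelihood is proportional to*

$$
\big(\sigma^2+\|\theta-q\|^2\big)^{-\nu_t/2}\prod_{i=1}^{k_t}\exp\Big(-\frac{(a_i-\langle z_i,\theta-q\rangle)^2}{2\sigma^2}\Big). \tag{5}
$$

Thus the loss and gradient of a batch of size $n$ act like one regression observation, with covariate $z_i$ and residual $a_i$, together with $n-1$ observations whose residuals are zero and whose covariates are hidden.

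**Theorem 1.** *Under Assumptions A1 and A2, there is a constant $C$, depending only on $S$ and $p$, such that for all sequences $(n_t,k_t)$, every general learner and every $t\ge0$,*

$$
\mathbb E\|\hat\theta_t-\theta^*\|^2\ge\big(1-Cr^{-1/4}\big)\,m_t .
$$

The proof applies a weighted van Trees inequality (Bobrovsky et al., 1987; Gill and Levit, 1995) with a data-dependent matrix. The information in the hidden observations depends on the *reciprocal* of $\sigma^2$ plus the squared error of the query. We choose the weight so that the inequality bounds exactly this reciprocal, which lets the argument be iterated over time.

For $k_t\equiv1$, Theorems 1 and 3 together show that no other loss function, and no reweighting based on labels and predictions, improves on the squared loss to leading order.

When $d$ is fixed and $N_t\to\infty$, the cost of batching is smaller than the error term of Theorem 1. The next bound shows that it persists.

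**Theorem 2.** *Suppose Assumption A1 holds and $d\ge3$. Put $N_*=\sigma^2\operatorname{Tr}(\Gamma^{-1})/d$ and $c_d=(d-1)(d-2)^2/d^2$. Every first-order learner satisfies*

$$
\mathbb E\|\hat\theta_t-\theta^*\|^2\ge\frac{\sigma^2d}{N_*+N_t-D_t},
\qquad D_t=c_d\sum_{s=1}^t\frac{n_s-1}{N_*+d+N_{s-1}} .
$$

The Cramér–Rao bound for this model is $\sigma^2d/N_t$. Least squares on the raw data has risk $\sigma^2d/(N_t-d-1)$ for $N_t>d+1$, so it falls short by $d+1$ observations. If all batches have size at least $n\ge2$, then

$$
D_t\ge c_d\Big(1-\frac1n\Big)\log\Big(1+\frac{N_t}{N_*+d}\Big).
$$

Every first-order learner therefore falls short by an unbounded number of observations.

## 3. A Matching Streaming Algorithm

Our algorithm replaces the first factor of (5) by a Gaussian factor, whose width is estimated from the observed losses.

Let $\eta=r^{-1/4}$. Group consecutive batches $t$ with the same value of $\lfloor m_{t-1}/(\eta\sigma^2)\rfloor$ into a *stage*. There are at most $1+S/\eta$ stages. Cut batch $t$ into $k_t$ non-empty pieces by any fixed rule. All pieces of stage $j$ are queried at the same point $q_{(j)}$, and each yields a pair $(a_i,z_i)$ as in Lemma 1(b).

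At time $t$, cut off the current stage at batch $t$. Let $M_j$ be the number of observations in stage $j$, let $\bar\nu_j$ be the sum of its $\nu_s$, and set

$$
\hat v_j=\max\Big\{\sigma^2,\ \frac1{M_j}\sum_{i\in\text{stage }j}a_i^2\Big\}.
$$

The *streaming gradient filter* (SGF) is

$$
\hat\theta_t=\arg\min_\theta\Bigg\{\theta^\top\Gamma^{-1}\theta+\sum_j\Bigg[\frac1{\sigma^2}\sum_{i\in\text{stage }j}\big(a_i-\langle z_i,\theta-q_{(j)}\rangle\big)^2+\frac{\bar\nu_j}{\hat v_j}\|\theta-q_{(j)}\|^2\Bigg]\Bigg\}, \tag{6}
$$

with $\hat\theta_0=0$. If stage $j$ starts with batch $t_j+1$, then $q_{(j)}$ is the projection of $\hat\theta_{t_j}$ onto the centred ball of radius $\sqrt{m_0}$.

The SGF is a general learner with $p=1$, and a first-order learner when $k_t\equiv1$. It uses neither the horizon nor the future batch sizes. Like the online Newton step (Hazan et al., 2007) and Kalman recursions (de Vilmarest and Wintenberger, 2021), it accumulates rank-one matrices. Here these are outer products of gradients divided by the loss, and each hidden observation adds isotropic damping.

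**Theorem 3.** *Under Assumptions A1 and A2, there is a constant $C$, depending only on $S$, such that for all sequences $(n_t,k_t)$ and every $t\ge0$, the SGF satisfies*

$$
\mathbb E\|\hat\theta_t-\theta^*\|^2\le\big(1+Cr^{-1/4}\big)\,m_t .
$$

Theorems 1 and 3 identify the optimal risk, and one algorithm attains it at all times. Taking $p=k_t=2$ shows that a second gradient at a predetermined point, as used in variance reduction, is worth no more to leading order than cutting the batch in two.

## 4. Constant, Optimal and Growing Streams

In this section Assumption A1 holds with $\Gamma=(m_0/d)I$, so that $r=d$. The numbers $m_0$ and $\sigma$ are fixed as $d\to\infty$, and $k_t\equiv1$. Let $R_t$ be the infimum of the risk over first-order learners. For $0<m\le m_0$ and $n\in\{1,2,\dots,\infty\}$, define

$$
A_n(m)=\int_m^{m_0}\frac{(\sigma^2+m)^{1/n}\,(\sigma^2+u)^{1-1/n}}{u^2}\,du . \tag{7}
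$$

**Corollary 1** (Constant batches)**.** *If $n_t\equiv n$ and $N_t/d\to\alpha\in(0,\infty)$, then $R_t\to A_n^{-1}(\alpha)$.*

Reaching risk $m<m_0$ thus takes about $dA_n(m)$ observations, and this number is strictly increasing in $n$. Even batches of size two have a cost. Three limits of (7) are instructive.

- As $m\to0$, we have $A_n(m)=\sigma^2/m+(1-1/n)\log(1/m)+O(1)$. This agrees with the coefficient in Theorem 2, since $c_d\sim d$.
- As $\sigma\to0$, we have $A_n^{-1}(\alpha)\to m_0(1-\alpha/n)_+^{\,n}$. This interpolates between $m_0(1-\alpha)_+$ and $m_0e^{-\alpha}$.
- As $m_0/\sigma^2\to\infty$, the cost $A_n(\sigma^2)$ of reaching the noise level tends to a limit in $[n,2n]$, while $A_\infty(\sigma^2)$ diverges.

We next choose the batch sizes that make the best use of $N$ observations and $T$ gradient evaluations.

**Corollary 2** (Optimal batches)**.** *Let $N/d\to\alpha$ and $T/d\to\tau$, with $0<\tau<\alpha<\infty$. Put $\bar m=A_1^{-1}(\tau)$. The minimum of $R_T$ over all streams with $N_T=N$ converges to the unique $m\in(0,\bar m)$ satisfying*

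$$
\alpha-\tau=\int_m^{\bar m}\Big(\frac{\sigma^2+u}{u^2}-\frac{\tau}{\sigma^2+u}\Big)\,du .
$$

*This limit is attained by $T-\lceil\sqrt d\,\rceil$ batches of size one, followed by $\lceil\sqrt d\,\rceil$ batches whose sizes differ by at most one.*

This optimal pattern spends almost all gradient evaluations on single observations and then switches abruptly to large batches. For $\tau<1$ and $\sigma\to0$, its limiting risk tends to

$$
m_0(1-\tau)\exp\Big(-\frac{\alpha-\tau}{1-\tau}\Big).
$$

Finally, call a first-order learner *linear* if its queries and estimates are combinations of past gradients with deterministic scalar coefficients. This includes SSG and its plain or weighted averages, with deterministic learning rates and weights. Set

$$
\delta_0=m_0,\qquad\frac1{\delta_t}=\frac1{\delta_{t-1}}+\frac{n_t}{(d+1)\delta_{t-1}+d\sigma^2}. \tag{8}
$$

**Corollary 3** (When SSG is optimal)**.** *The smallest risk of a linear learner is $\delta_t$, and SSG attains it with $\gamma_t=1-\delta_t/\delta_{t-1}$. Moreover:*

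*(a) If $n_t=\lceil C_\rho t^\rho\rceil$ with fixed $C_\rho\ge1$ and $\rho>0$, then $\sup_t\delta_t/R_t\to1$ as $d\to\infty$.*

*(b) If $n_t\equiv n$ and $N_t/d\to\alpha\in(0,\infty)$, then $\delta_t\to A_\infty^{-1}(\alpha)>A_n^{-1}(\alpha)$.*

The learning rate is a classical greedy choice (Dvoretzky, 1956). With growing batches it cannot be improved to leading order, even with unlimited memory. With constant batches every linear method is strictly suboptimal.

As an illustration, take $N=4d$ and $T=d/2$, and let $d\to\infty$ and then $\sigma\to0$. The formulas above give:

| Stream | Learner | Risk divided by $m_0$ |
|---|---|---|
| $n_t\equiv8$ | best linear | $e^{-4}\approx0.018$ |
| $n_t\equiv8$ | optimal | $2^{-8}\approx0.0039$ |
| Corollary 2 | optimal | $e^{-7}/2\approx0.00046$ |

## 5. Conclusion

For Gaussian linear regression with a Gaussian prior of large effective rank and bounded signal-to-noise ratio, recursion (3) gives the optimal Bayes risk of learning from mini-batch gradients, for every stream. It separates the cost of averaging gradients, which no algorithm can avoid, from the cost of using them linearly, which the SGF removes.

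Several questions remain open. The SGF needs the covariate covariance, the prior and the noise level, and we do not know the price of learning them. The constants depend on $S$, so the noiseless formulas in Section 4 are iterated limits and not theorems about $\sigma=0$. We have not tried to optimize the exponent $1/4$. It would also be valuable to find the analogue of (3) for logistic regression.

## 6. Proofs

After dividing $\theta^*$ and the labels by $\sigma$, we assume $\sigma=1$, so that Assumption A2 reads $m_0\le S$. The letter $C$ denotes constants that depend only on $S$, and also on $p$ in the proof of Theorem 1. Put

$$
\eta=r^{-1/4},\qquad\kappa=\frac S{1+S},\qquad b_t=\|\Gamma\|^{-1}+N_t .
$$

The bracket in (3) is at most $N_t$, so $m_t\ge\operatorname{Tr}\Gamma/(1+N_t\|\Gamma\|)=r/b_t$. Hence

$$
\frac1{b_t}\le\eta^4m_t,\qquad\frac{N_t-K_t}{1+S}\le\lambda_t\le N_t-K_t,\qquad\|\Gamma\|\le S\eta^4 . \tag{9}
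$$

We write $\mathcal F_t$ for the $\sigma$-field generated by the seed and the observations up to time $t$.

### 6.1. Proofs for Section 2

**Proof of Lemma 1.** Condition on the past and drop the index $t$. Let $\mathbb Q$ be the law under which $X$ and $y$ are independent with standard Gaussian entries. The likelihood of $(X,y)$ relative to $\mathbb Q$ is $\exp(\frac12\|y\|^2-\frac12\|y-X\theta\|^2)$. The likelihood of the observations is its conditional expectation under $\mathbb Q$ given $(y,X\Pi,Z)$. We have

$$
\|y-X\theta\|^2=\|W^\top y-Z\theta\|^2+\|O^\top(y-X\Pi\theta)-O^\top X\Pi^\perp\theta\|^2 .
$$

Under $\mathbb Q$, the matrix $X\Pi^\perp$ is independent of $(y,X\Pi)$, which determines $W$ and $O$. Given $(y,X\Pi)$, the matrices $W^\top X\Pi^\perp$ and $O^\top X\Pi^\perp$ are therefore independent. So, given all the observations, $O^\top X\Pi^\perp\theta\sim\mathcal N(0,\|\Pi^\perp\theta\|^2I_\nu)$. Integrating this vector out gives (4).

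For (b), the residual vector equals $X(\theta^*-q)+\varepsilon$. Apply (a) with this vector as the labels, with parameter $\theta-q$ and with $V=\{0\}$. Let the $i$-th column of $W$ be the residual vector of piece $i$, normalized and padded with zeros. The rows of $Z$ are then the $z_i$. The matrix $W^\top$ maps the residual vector to $(a_i)$, and $O^\top$ maps it to zero. ∎

**Proof of Theorem 1.** We may assume that $\eta$ is below any given constant depending on $S$ and $p$, since otherwise the claim is trivial for large $C$. We show by induction that, for a suitable $x=C\eta\le1$, every $t\ge0$ and every $\mathcal F_t$-measurable orthogonal projector $\Pi$ of rank at most $p$,

$$
w:=\mathbb E\,\frac1{1+\|\Pi^\perp\theta^*\|^2}\le\frac1{1+m_t/(1+x)} . \tag{10}
$$

This suffices. If $\Pi$ projects onto the span of $\hat\theta_t$, then Jensen's inequality gives

$$
\mathbb E\|\hat\theta_t-\theta^*\|^2\ge\mathbb E\|\Pi^\perp\theta^*\|^2\ge\frac1w-1\ge\frac{m_t}{1+x}.
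$$

Fix $t\ge0$ and $x\in[0,1]$, and assume (10) at all earlier times. Write $m,\lambda,b$ for $m_t,\lambda_t,b_t$. Let $Z$ be the matrix obtained by stacking $Z_1,\dots,Z_t$. The constants below do not depend on $x$.

*Curvature of the posterior.* By (4), the posterior density is proportional to $e^{-U}$, where

$$
\nabla^2U=\Gamma^{-1}+Z^\top Z+\sum_{s\le t}\nabla^2f_s,
\qquad f_s=\frac{\nu_s}2\log v_s+\frac{\|\varrho_s\|^2}{2v_s},
$$

with $v_s(\theta)=1+\|\Pi_s^\perp\theta\|^2$ and $\varrho_s(\theta)=O_s^\top(y_s-X_s\Pi_s\theta)$.

Drop the index $s$, and let dots denote derivatives along a unit vector $u$. Then $\dot\varrho=-O^\top X\Pi u$, $\dot v=2\langle\Pi^\perp\theta,u\rangle$ and $0\le\ddot v\le2$. Therefore

$$
\ddot f=\frac{\nu\ddot v}{2v}-\frac{\nu\dot v^2}{2v^2}-\frac{\|\varrho\|^2\ddot v}{2v^2}+\frac1v\Big\|\dot\varrho-\frac{\dot v}v\varrho\Big\|^2\le\frac\nu v+\|Mu\|^2,
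\qquad M=O^\top X\Pi+\frac2v\varrho\,(\Pi^\perp\theta)^\top .
$$

The two terms of $M$ are orthogonal in the Frobenius inner product. Hence

$$
\|M\|_F^2\le\|X\Pi\|_F^2+4\|y-X\Pi\theta\|^2/v .
$$

Given $\theta^*$ and the past, $y-X\Pi\theta^*\sim\mathcal N(0,v(\theta^*)I)$. So at $\theta=\theta^*$ the right side has expectation at most $(p+4)n_s$. Summing over $s$ gives

$$
\nabla^2U(\theta^*)\preceq\Gamma^{-1}+Z^\top Z+\tilde\lambda I+Q,
\qquad\tilde\lambda=\sum_{s\le t}\frac{\nu_s}{v_s(\theta^*)}, \tag{11}
$$

where $Q\succeq0$ and $\mathbb E\operatorname{Tr}Q\le(p+4)N_t$.

The projector $\Pi_s$ is $\mathcal F_{s-1}$-measurable, so the induction hypothesis gives

$$
(1+m_{s-1})\,\mathbb E\frac1{v_s(\theta^*)}\le1+\frac{m_{s-1}x}{1+x+m_{s-1}}\le1+\kappa x .
$$

Together with (9), this yields

$$
\mathbb E\tilde\lambda\le(1+\kappa x)\lambda,\qquad0\le\tilde\lambda\le(1+S)\lambda . \tag{12}
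$$

*The test matrix.* Define

$$
B=B(Z)=\big(\Gamma^{-1}+Z^\top Z+(\lambda+\eta b)I\big)^{-1}.
$$

It is $\mathcal F_t$-measurable, and $\|B\|\le1/(\eta b)\le\eta^3m$. Consider the functions of $Z$

$$
\varphi_1=\sqrt{\operatorname{Tr}B},\qquad\varphi_2=\sqrt\lambda\,\|B\|_F .
$$

Since $\lambda\|B\|\le1$, we have $\varphi_2\le\varphi_1$. From $dB=-B(dZ^\top Z+Z^\top dZ)B$ and $\|ZB^{1/2}\|\le1$ we obtain

$$
|d\operatorname{Tr}B|\le2\|B\|\sqrt{\operatorname{Tr}B}\,\|dZ\|_F,\qquad\|dB\|_F\le2\|B\|^{3/2}\|dZ\|_F .
$$

Both functions are therefore $2/(\eta b)$-Lipschitz in the Frobenius norm.

Apply Proposition A.3 with $\Psi_s$ the projector onto $V_s+\mathbb R\theta^*$. It gives a standard Gaussian matrix $Z^0$ with $\mathbb E\|Z-Z^0\|_F^2\le2(p+1)N_t$. Let $\mu_i=\mathbb E\varphi_i(Z^0)$. By the Poincaré inequality and (9), both $\varphi_i(Z^0)$ and $\varphi_i(Z)$ lie within $C\sqrt{N_t}/(\eta b)\le C\eta\sqrt m$ of $\mu_i$ in $L^2$.

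Next we identify $\mu_1$. By Proposition A.2, $\mathbb E\varphi_1(Z^0)^2$ is within $C/b$ of $F(K_t,\lambda+\eta b)$. Adding $\eta b$ to the bracket in (3) lowers the trace by at most

$$
\frac{\eta b\,m}{\|\Gamma\|^{-1}+\lambda+K_t/(1+m)}\le(1+S)\eta m .
$$

Proposition A.1 with $u=m$ then gives $|F(K_t,\lambda+\eta b)-m|\le C\eta m$. Hence $|\mu_1^2-m|\le C\eta m$, and

$$
\mathbb E|\operatorname{Tr}B-m|\le C\eta m,\qquad\mathbb E|\lambda\operatorname{Tr}B^2-\mu_2^2|\le C\eta m,\qquad\mu_2^2\le(1+C\eta)m . \tag{13}
$$

*Closing the induction.* By (11),

$$
\operatorname{Tr}\big(B^2\nabla^2U(\theta^*)\big)\le\operatorname{Tr}B+(\tilde\lambda-\lambda)\operatorname{Tr}B^2+\|B\|^2\operatorname{Tr}Q .
$$

The middle term vanishes if $\lambda=0$. Otherwise it equals $(\tilde\lambda/\lambda-1)\,\lambda\operatorname{Tr}B^2$, and by (12) and (13) its expectation is at most $\kappa x\mu_2^2+C\eta m$. The last term has expectation at most $CN_t/(\eta b)^2\le C\eta^2m$. Thus

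$$
\mathbb E\operatorname{Tr}\big(B^2\nabla^2U(\theta^*)\big)\le m(1+\kappa x+C\eta).
$$

Now let $\Pi$ be as in (10), and put $e=\Pi^\perp\theta^*$ and $v=1+\|e\|^2$. Jensen's inequality gives $w\ge1/(1+S)$. Using (13) and $\operatorname{Tr}(B\Pi)\le p\|B\|$,

$$
\mathbb E\Big[\frac{\operatorname{Tr}(B\Pi^\perp)}v-\frac{2\langle e,Be\rangle}{v^2}\Big]\ge mw-C\eta m-(p+2)\eta^3m\ge(1-C\eta)\,mw .
$$

Proposition A.4 therefore gives

$$
(1-C\eta)^2m^2w^2\le w(1-w)\,m(1+\kappa x+C\eta).
$$

For small $\eta$ this implies $1/w-1\ge m/(1+\kappa x+C_1\eta)$, where $C_1$ depends only on $S$ and $p$. The choice $x=C_1\eta/(1-\kappa)$ gives (10) at time $t$. ∎

**Proof of Theorem 2.** Let the learner also see the residual vectors. Put $e_s=\theta^*-q_s$, $v_s=1+\|e_s\|^2$ and $w_s=\mathbb E[1/v_s]$. By (5), the posterior potential $U_t$ at time $t$ satisfies

$$
\operatorname{Tr}\nabla^2U_t(\theta^*)\le dN_*+\sum_{s\le t}\Big(\|z_s\|^2+\frac{(n_s-1)d}{v_s}\Big).
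$$

Condition on $\theta^*$ and the past. The residual vector $u=X_se_s+\varepsilon_s$ has law $\mathcal N(0,v_sI)$. Moreover $X_s=ue_s^\top/v_s+\tilde X$, where $\tilde X$ is independent of $u$ and has independent centred Gaussian rows with covariance $I-e_se_s^\top/v_s$. Since $z_s=X_s^\top u/\|u\|$, its conditional second moment is $d+(n_s-1)(1-1/v_s)$. Consequently

$$
\mathcal J_t:=\mathbb E\operatorname{Tr}\nabla^2U_t(\theta^*)\le d(N_*+N_t)-(d-1)\sum_{s\le t}(n_s-1)(1-w_s). \tag{14}
$$

Apply Proposition A.4 at time $s-1$, with $B=I$, $\Pi=0$ and $q=q_s$. It gives $(d-2)w_s\le\sqrt{w_s(1-w_s)\mathcal J_{s-1}}$. Since $\mathcal J_{s-1}\le d(N_*+N_{s-1})$,

$$
1-w_s\ge\frac{(d-2)^2}{\mathcal J_{s-1}+(d-2)^2}\ge\frac{(d-2)^2}{d(N_*+d+N_{s-1})}.
$$

Substituting into (14) gives $\mathcal J_t\le d(N_*+N_t-D_t)$. The last statement of Proposition A.4 completes the proof. ∎

### 6.2. Proofs for Section 3

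**Proof of Theorem 3.** Define

$$
x_t=\mathbb E\Big(\frac{\|\hat\theta_t-\theta^*\|^2}{m_t}-1\Big)_+ .
$$

It suffices to show that $x_t\le C\eta$. At time zero, $x_0\le\sqrt{2\operatorname{Tr}\Gamma^2}/m_0\le\sqrt{2/r}$.

Fix $t\ge1$ and write $m,\lambda,b$ for $m_t,\lambda_t,b_t$. Let $J\le C/\eta$ be the number of stages so far, and let $Z$ be the matrix with rows $z_i$. We include the residual vectors in $\mathcal F_t$, so that Lemma 1(b) applies.

*The variance estimates.* Put $v_j(\theta)=1+\|\theta-q_{(j)}\|^2$ and $v_j=v_j(\theta^*)$. Since $\|q_{(j)}\|^2\le S$, we have $\|v_j\|_{L^4}\le C$.

Given $\theta^*$ and the earlier stages, the residuals of stage $j$ are independent $\mathcal N(0,v_j)$ variables. Thus $\hat v_j=\max\{1,v_j\chi_j\}$, where $M_j\chi_j$ is chi-square with $M_j$ degrees of freedom and is independent of $v_j$. As $v_j\ge1$, it follows that

$$
|\hat v_j-v_j|\le v_j|\chi_j-1|,\qquad\mathbb E|\hat v_j-v_j|\le\frac C{\sqrt{M_j}},\qquad\|\hat v_j\|_{L^4}\le C . \tag{15}
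$$

*The posterior is close to a Gaussian law.* Let

$$
\hat\lambda=\sum_j\frac{\bar\nu_j}{\hat v_j},\qquad P=(\Gamma^{-1}+Z^\top Z+\hat\lambda I)^{-1}.
$$

Comparing (5) with (6), the posterior has a density proportional to $e^{\mathcal T}$ with respect to $\mathcal N(\hat\theta_t,P)$, where

$$
\mathcal T(\theta)=\sum_j\frac{\bar\nu_j}2\,h\Big(\frac{v_j(\theta)}{\hat v_j}\Big),\qquad h(u)=u-1-\log u\ge0 .
$$

Because $\mathcal T\ge0$, the normalizing constant is at least one. The relative entropy of the posterior with respect to $\mathcal N(\hat\theta_t,P)$ is therefore at most $\mathbb E[\mathcal T(\theta^*)\mid\mathcal F_t]$.

Using $h(u)\le(u-1)^2/u$, the bound $\hat v_j\ge1$ and (15), we get $h(v_j/\hat v_j)\le v_j(\chi_j-1)^2$. Since $\bar\nu_j\le M_j$ and $\mathbb E(\chi_j-1)^4\le C/M_j^2$,

$$
\|\mathcal T(\theta^*)\|_{L^2}\le CJ . \tag{16}
$$

By Talagrand's inequality, conditionally on $\mathcal F_t$ we can write $\theta^*-\hat\theta_t=\xi+\zeta$, with $\xi\sim\mathcal N(0,P)$ and

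$$
\mathbb E[\|\zeta\|^2\mid\mathcal F_t]\le2\|P\|\,\mathbb E[\mathcal T(\theta^*)\mid\mathcal F_t].
$$

We have $\|\xi+\zeta\|^2\le(1+\eta)\|\xi\|^2+2\|\zeta\|^2/\eta$. The conditional standard deviation of $\|\xi\|^2$ is $\sqrt{2\operatorname{Tr}P^2}\le\eta\operatorname{Tr}P+\|P\|/\eta$. Hence

$$
m\,x_t\le\mathbb E(\operatorname{Tr}P-m)_++2\eta\,\mathbb E\operatorname{Tr}P+\frac1\eta\,\mathbb E\big[\|P\|\,(1+4\mathcal T(\theta^*))\big]. \tag{17}
$$

*Bounding the covariance.* Let $\bar P=(\Gamma^{-1}+Z^\top Z+\lambda I)^{-1}$, and let $K'$ be the number of pieces of size one. Up to sign, their rows $z_i$ are the original covariates, which are independent standard Gaussian vectors. A piece of size $n\ge2$ satisfies $n\le2(n-1)$, so

$$
N_t\le K'+2(N_t-K_t)\le K'+2(1+S)\lambda .
$$

Dropping the other rows can only increase $\bar P$. Proposition A.2 therefore shows that $\|\bar P\|$ has $L^4$ norm at most $C/b$.

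Apply Proposition A.3 with $\Psi_s$ the projector onto the span of $\theta^*-q_{(j)}$, for $s$ in stage $j$. It gives a standard Gaussian matrix $Z^0$ with $\operatorname{rank}(Z-Z^0)\le J$. Let $G$ be defined like $\bar P$, with $Z^0$ in place of $Z$. The symmetric matrix $\bar P-G$ has rank at most $2J$, and its eigenvalues are at most $\|\bar P\|$. So $\operatorname{Tr}\bar P\le\operatorname{Tr}G+2J\|\bar P\|$. By Proposition A.2 and (9),

$$
\|(\operatorname{Tr}\bar P-m)_+\|_{L^2}\le CJ/b\le C\eta^3m . \tag{18}
$$

Next, $P^{-1}\succeq(\|\Gamma\|^{-1}+\hat\lambda)I$ and $\bar P^{-1}=P^{-1}+(\lambda-\hat\lambda)I$. These give

$$
P\preceq(1+\omega)\bar P,\qquad\omega=\Big(\frac{\|\Gamma\|^{-1}+\lambda}{\|\Gamma\|^{-1}+\hat\lambda}-1\Big)_+ .
$$

Let $j(s)$ be the stage of batch $s$. Define

$$
\pi_s=\frac{\nu_s}{(1+m_{s-1})(\|\Gamma\|^{-1}+\lambda)}\quad(1\le s\le t),\qquad\pi_0=1-\sum_{s=1}^t\pi_s\ge0 .
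$$

The reciprocal of the ratio in $\omega$ equals $\pi_0+\sum_{s\ge1}\pi_s(1+m_{s-1})/\hat v_{j(s)}$. Convexity of $u\mapsto1/u$ gives

$$
\omega\le\sum_{s=1}^t\pi_s\,\frac{(\hat v_{j(s)}-1-m_{s-1})_+}{1+m_{s-1}} . \tag{19}
$$

In particular $\|\omega\|_{L^4}\le C$, by (15).

We now bound the three terms of (17). We have $\operatorname{Tr}P-m\le\omega m+(1+\omega)(\operatorname{Tr}\bar P-m)_+$. By (18), the first term is at most $m\,\mathbb E\omega+C\eta^3m$, and the second is at most $C\eta m$. By Hölder's inequality with exponents $4,4,2$ and (16), the third is at most $CJ/(\eta b)\le C\eta^2m$. Therefore

$$
x_t\le\mathbb E\omega+C\eta . \tag{20}
$$

This already shows that $x_t\le C$ for all $t$.

*The contraction.* Let $\Delta=(\|\theta^*\|-\sqrt{m_0})_+$ be the distance from $\theta^*$ to the projection ball. Since $\mathbb E\|\theta^*\|\le\sqrt{m_0}$, the Poincaré inequality gives $\mathbb E\Delta^2\le\|\Gamma\|\le S\eta^4$.

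Projection is non-expansive, so $\|\theta^*-q_{(j)}\|\le\|\theta^*-\hat\theta_{t_j}\|+\Delta$. This implies

$$
\|\theta^*-q_{(j)}\|^2\le\|\theta^*-\hat\theta_{t_j}\|^2+2\Delta\,\|\theta^*-q_{(j)}\| .
$$

For $s$ in stage $j$ we have $m_{t_j}\le m_{s-1}+\eta$. Using $x_{t_j}\le C$, we obtain

$$
\mathbb E(v_j-1-m_{s-1})_+\le m_{t_j}x_{t_j}+C\eta\le m_{s-1}x_{t_j}+C\eta .
$$

Insert this bound and (15) into (19). Since $t_j<t$,

$$
\mathbb E\omega\le\kappa\max_{s<t}x_s+C\eta+C\sum_{s=1}^t\frac{\pi_s}{\sqrt{M_{j(s)}}} .
$$

By the Cauchy–Schwarz inequality and (9), the last sum is at most

$$
\frac{\sum_j\sqrt{\bar\nu_j}}{\|\Gamma\|^{-1}+\lambda}\le\frac{\sqrt{J(1+S)\lambda}}{\|\Gamma\|^{-1}+\lambda}\le\sqrt{J(1+S)\|\Gamma\|}\le C\eta .
$$

With (20), this gives $x_t\le\kappa\max_{s<t}x_s+C\eta$. Since $\kappa<1$, induction yields $x_t\le C\eta/(1-\kappa)$. ∎

### 6.3. Proofs for Section 4

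Theorems 1 and 3 give $R_t/m_t\to1$, uniformly over streams and times, so it suffices to study $m_t$. Here $F(K,\lambda)=f(K/d,\lambda/d)$, where $f(\tau,\ell)$ is the positive solution $m$ of

$$
\frac1m=\frac1{m_0}+\ell+\frac\tau{1+m}. \tag{21}
$$

The function $f$ does not depend on $d$. By Proposition A.1, it is continuously differentiable with negative partial derivatives.

**Proof of Corollary 1.** The sequence $\lambda_t/d$ is the Euler scheme with step $n/d$ for

$$
\ell'(\alpha)=\frac{1-1/n}{1+f(\alpha/n,\ell(\alpha))},\qquad\ell(0)=0 .
$$

The right side is bounded and locally Lipschitz, so the scheme converges. Hence $m_t\to m(\alpha):=f(\alpha/n,\ell(\alpha))$.

The function $m(\cdot)$ has a negative derivative and decreases from $m_0$ to $0$. Differentiating (21) shows that its inverse satisfies

$$
\frac{d\alpha}{dm}-\frac{\alpha}{n(1+m)}=-\frac{1+m}{m^2},\qquad\alpha(m_0)=0 .
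$$

The integrating factor $(1+m)^{-1/n}$ gives $\alpha=A_n(m)$. ∎

**Proof of Corollary 2.** Since $F$ is decreasing in both arguments, every stream satisfies

$$
N-T=\sum_{t=1}^T(\lambda_t-\lambda_{t-1})\big(1+F(t-1,\lambda_{t-1})\big)\ge\int_0^{\lambda_T}\big(1+F(T,\lambda)\big)\,d\lambda . \tag{22}
$$

Define $\ell^*$ by $\int_0^{\ell^*}(1+f(\tau,\ell))\,d\ell=\alpha-\tau$. Along any sequence of streams, (22) gives $\limsup\lambda_T/d\le\ell^*$. Therefore $\liminf m_T\ge f(\tau,\ell^*)$.

For the stated stream, only the last $\lceil\sqrt d\,\rceil$ terms of the sum in (22) can be non-zero. For these terms, $(t-1)/d\to\tau$ uniformly and $\lambda_t-\lambda_{t-1}=O(\sqrt d)$. After division by $d$, the sum is a Riemann sum with vanishing mesh. So $\lambda_T/d\to\ell^*$ and $m_T\to f(\tau,\ell^*)$.

Finally, substitute $u=f(\tau,\ell)$ in the definition of $\ell^*$. By (21), $d\ell=-\big(u^{-2}-\tau(1+u)^{-2}\big)\,du$ and $f(\tau,0)=\bar m$. This gives the stated equation. Its integrand is positive on $(0,\bar m]$ because $\partial_\ell f<0$, so the solution is unique. ∎

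**Proof of Corollary 3.** Write $Y_s=q_s-\nabla l_s(q_s)=\theta^*+\xi_s$. The $\xi_s$ are martingale differences for the filtration that includes $\theta^*$. A Gaussian moment calculation gives

$$
\mathbb E\|\xi_s\|^2=\frac{(d+1)\,\mathbb E\|q_s-\theta^*\|^2+d}{n_s}.
$$

By induction, every query or estimate of a linear learner has the form $\sum_sc_sY_s$ with deterministic $c_s$. By the Cauchy–Schwarz inequality, its risk satisfies

$$
\Big(1-\sum_sc_s\Big)^2m_0+\sum_sc_s^2\,\mathbb E\|\xi_s\|^2\ge\Big(\frac1{m_0}+\sum_s\frac1{\mathbb E\|\xi_s\|^2}\Big)^{-1}.
$$

A second induction shows that the risk after $t$ batches is at least $\delta_t$. For SSG, $\theta_t=(1-\gamma_t)\theta_{t-1}+\gamma_tY_t$, and the stated learning rate gives equality.

For (a), put

$$
x_t=\Big(\frac{\delta_t}{m_t}-1\Big)_+,\qquad E_t=\frac d{m_0}+\sum_{s\le t}\frac{n_s}{1+m_{s-1}}\ge\frac{d+N_t}{1+S}.
$$

Equations (3) and (8) give

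$$
\frac d{m_t}\le E_t+t,\qquad\frac d{\delta_t}\ge\frac{E_t}{(1+1/d)(1+\kappa\max_{s<t}x_s)} .
$$

They also give $d/m_t\le d/m_0+N_t$ and $d/\delta_t\ge d/m_0+N_t/(2+2S)$, so $x_t\le C$. It follows that

$$
x_t\le\kappa\max_{s<t}x_s+\frac Cd+\frac{Ct}{d+N_t}.
$$

Since $N_t\ge t^{1+\rho}/(1+\rho)$, we have $t/(d+N_t)\le(1+\rho)\,d^{-\rho/(1+\rho)}$. Hence $\sup_tx_t\to0$. As $\delta_t\ge R_t$, this proves (a).

For (b), recursion (8) is, up to a factor $1+O(1/d)$ in each increment, the Euler scheme with step $n/d$ for $(1/\delta)'=1/(1+\delta)$. The solution of this equation is $A_\infty^{-1}$. The strict inequality follows from $A_n<A_\infty$ on $(0,m_0)$. ∎

## A. Technical Proofs

We keep $\sigma=1$. Propositions A.1 and A.2 use $m_0\le S$. We rely on three published results, in which $Z$ denotes a $K\times d$ standard Gaussian matrix.

- *Poincaré inequality and concentration* (Boucheron et al., 2013). For locally Lipschitz $\varphi$, we have $\operatorname{Var}\varphi(Z)\le\mathbb E\|\nabla\varphi(Z)\|_F^2$. If $\varphi$ is 1-Lipschitz, then $\mathbb P(\varphi(Z)\le\mathbb E\varphi(Z)-u)\le e^{-u^2/2}$ for $u\ge0$.
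- *Gordon's inequality* (Gordon, 1988). For a non-empty closed set $\mathcal C$ of unit vectors and $g\sim\mathcal N(0,I_d)$,
$$
\mathbb E\min_{u\in\mathcal C}\|Zu\|\ge\frac K{\sqrt{K+1}}-\mathbb E\max_{u\in\mathcal C}\langle g,u\rangle .
$$
- *Talagrand's inequality* (Talagrand, 1996). The squared Wasserstein-2 distance between a law $\mu$ and $\mathcal N(a,P)$ is at most $2\|P\|\operatorname{KL}(\mu\,\|\,\mathcal N(a,P))$.

**Proposition A.1.** *For $K,\lambda\ge0$, the map*

$$
\Phi(u)=\operatorname{Tr}\Big(\Gamma^{-1}+\Big[\frac K{1+u}+\lambda\Big]I\Big)^{-1}
$$

*has a unique fixed point $F(K,\lambda)$ in $[0,\infty)$, and it lies in $(0,m_0]$. The function $F$ is continuously differentiable with negative partial derivatives. For $u\in[0,m_0]$,*

$$
|u-F(K,\lambda)|\le(1+S)^2\,|u-\Phi(u)| .
$$

**Proof.** Let $\bar G$ be the inverse matrix in the definition of $\Phi$. Since $K\|\bar G\|\le1+u$,

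$$
\Phi'(u)=\frac{K\operatorname{Tr}\bar G^2}{(1+u)^2}\le\frac{\Phi(u)}{1+u}.
$$

So $\Phi(u)/(1+u)$ is non-increasing, and $(u-\Phi(u))/(1+u)$ has derivative at least $(1+u)^{-2}$. This last function is negative at $0$ and non-negative at $m_0$. Its partial derivatives in $K$ and $\lambda$ are positive. The claims follow from the mean value and implicit function theorems. ∎

The next result is a standard deterministic equivalent. We prove the form that we need.

**Proposition A.2.** *Let $Z$ be a $K\times d$ standard Gaussian matrix and $\lambda\ge0$. Put $G=(\Gamma^{-1}+\lambda I+Z^\top Z)^{-1}$ and $\beta=\|\Gamma\|^{-1}+\lambda+K$. Then*

$$
\big(\mathbb E\|G\|^4\big)^{1/4}\le C/\beta,\qquad\|\operatorname{Tr}G-F(K,\lambda)\|_{L^2}\le C/\beta .
$$

**Proof.** The case $K=0$ is immediate, so let $K\ge1$. Let $\mathcal C$ be the set of unit vectors with $u^\top\Gamma^{-1}u\le K/(16S)$. If it is non-empty, then

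$$
\mathbb E\max_{u\in\mathcal C}\langle g,u\rangle\le\sqrt{K\operatorname{Tr}\Gamma/(16S)}\le\sqrt K/4 .
$$

Gordon's inequality and concentration give $\min_{\mathcal C}\|Zu\|\ge\sqrt K/4$, except with probability $e^{-K/50}$. Outside this exceptional event, $\|G\|\le16S/K$. We always have $\|G\|\le(\|\Gamma\|^{-1}+\lambda)^{-1}\le S$. The first claim follows.

For a fixed matrix $0\preceq A\preceq I$, the gradient of $\operatorname{Tr}(AG)$ in $Z$ is $-2ZGAG$. Its Frobenius norm is at most $2\|G\|\sqrt{\operatorname{Tr}G}\le2\sqrt S\,\|G\|$. Hence

$$
\operatorname{Var}\operatorname{Tr}(AG)\le C/\beta^2. \tag{A.1}
$$

Put $u=\mathbb E\operatorname{Tr}G$, $D=\Gamma^{-1}+\lambda I$, $\Omega=Z^\top Z$ and $\bar G=(D+\frac K{1+u}I)^{-1}$. For a row $z$ of $Z$, the divergence of $z\mapsto G\bar Gz$ is

$$
\operatorname{Tr}(G\bar G)-\operatorname{Tr}G\cdot z^\top G\bar Gz-z^\top G^2\bar Gz .
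$$

Gaussian integration by parts, summed over the rows, gives

$$
\mathbb E\big[(1+\operatorname{Tr}G)\operatorname{Tr}(\bar G\Omega G)\big]+\mathbb E\operatorname{Tr}(\bar G\Omega G^2)=K\,\mathbb E\operatorname{Tr}(\bar GG).
$$

Combining this with the identity $G-\bar G=\bar G\big(\frac K{1+u}I-\Omega\big)G$, we obtain

$$
(1+u)\big(u-\Phi(u)\big)=\operatorname{Cov}\big(\operatorname{Tr}G,\operatorname{Tr}(\bar G\Omega G)\big)+\mathbb E\operatorname{Tr}(\bar G\Omega G^2).
$$

Now $\bar G\Omega G=\bar G-\bar GDG$ and $0\preceq\bar GD\preceq I$. By (A.1), the covariance is at most $C/\beta^2\le CS/\beta$ in absolute value. The last term is at most $S(\|\bar G\|+\mathbb E\|G\|)\le C/\beta$ in absolute value. Proposition A.1 gives $|u-F(K,\lambda)|\le C/\beta$, and (A.1) with $A=I$ completes the proof. ∎

The following coupling uses the Gaussian conditioning technique familiar from message passing (Bayati and Montanari, 2011).

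**Proposition A.3.** *For each $s\le t$, let $\Psi_s$ be an orthogonal projector of rank at most $p'$, determined by $\theta^*$ and the past. Suppose that $W_s$ has orthonormal columns and is determined by $\theta^*$, the past, $X_s\Psi_s$ and $\varepsilon_s$. Then there are $k_s\times d$ matrices $Z_s^0$, whose entries are jointly independent standard Gaussian variables, such that the rows of $Z_s-Z_s^0$ lie in the range of $\Psi_s$ and*

$$
\mathbb E\|Z_s-Z_s^0\|_F^2\le2p'n_s .
$$

**Proof.** Take fresh standard Gaussian matrices $\Xi_s$, and put $Z_s^0=W_s^\top X_s\Psi_s^\perp+\Xi_s\Psi_s$. Condition on $\theta^*$, the seed, and all earlier batches and matrices $\Xi$. Then $X_s\Psi_s^\perp$ is independent of $W_s$, so $Z_s^0$ is conditionally standard Gaussian. This proves joint independence. Finally, $Z_s-Z_s^0=(W_s^\top X_s-\Xi_s)\Psi_s$, whose expected squared norm is at most $(n_s+k_s)p'$. ∎

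**Proposition A.4.** *Let the posterior given $\mathcal F_t$, obtained from (4) or (5), be proportional to $e^{-U}$. Let a bounded symmetric matrix $B$, an orthogonal projector $\Pi$ and a vector $q$ be $\mathcal F_t$-measurable. Put $e=\Pi^\perp(\theta^*-q)$, $v=1+\|e\|^2$ and $w=\mathbb E[1/v]$. Then*

$$
\mathbb E\Big[\frac{\operatorname{Tr}(B\Pi^\perp)}v-\frac{2\langle e,Be\rangle}{v^2}\Big]\le\sqrt{w(1-w)\;\mathbb E\operatorname{Tr}\big(B^2\nabla^2U(\theta^*)\big)} .
$$

*Moreover, $\mathbb E\|\theta^*-q\|^2\ge d^2/\,\mathbb E\operatorname{Tr}\nabla^2U(\theta^*)$.*

**Proof.** The function $e^{-U}$ is smooth and bounded by a multiple of the prior density, and the derivatives of $U$ grow at most polynomially. Integration by parts under the posterior therefore gives $\mathbb E\operatorname{div}\xi=\mathbb E\langle\nabla U,\xi\rangle$ for each vector field $\xi$ used below.

The field $\xi=B^2\nabla U$ gives $\mathbb E\|B\nabla U\|^2=\mathbb E\operatorname{Tr}(B^2\nabla^2U)$. The field $\xi=Be/v$ shows that the left side of the claim equals $\mathbb E\langle B\nabla U,e/v\rangle$. The first inequality now follows from the Cauchy–Schwarz inequality and

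$$
\mathbb E\frac{\|e\|^2}{v^2}=\mathbb E\frac1v-\mathbb E\frac1{v^2}\le w-w^2 .
$$

The second follows in the same way from $\xi=\theta-q$ and $B=I$. ∎
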